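\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\pt}{\mathsf{e}}
\DeclareMathOperator{\sinc}{sinc}

\title{The price for adaptation in spatial scan estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $N\times N$ image shows particles of arbitrary shapes and intensities, at least $\delta$ above an unknown flat background. The noise is i.i.d.\ and centred, with unknown law and variance at most $\sigma^2$, where $\delta\le\sigma$. Somewhere there is a particle-free square of side $\varphi$. We determine what it costs, in estimating the background level and the law of a background pixel, not to know where this square is. Let $\varphi\le N/16$ and $\varphi^2\delta^2/\sigma^2\ge C\log(N/\varphi)$. If one-pixel particles are allowed, the minimax rate is $\varphi^{-1}\sqrt{\log(N/\varphi)}$. If they are excluded, it is $\varphi^{-1}\sqrt{\min\{\sigma/\delta,\log(N/\varphi)\}}$, and an $O(N^2\log N)$ algorithm attains it. At fixed contrast this is the parametric rate, which Langovoy, Habeck and Sch\"olkopf announced for their scan estimator and which that estimator does not attain. If the particles exceed a large constant size and $\varphi^2/\log N\to\infty$, the background level can be estimated with nearly the limiting accuracy of an oracle who knows the square. We also obtain rates for crowded images, in which only a positive fraction of five-pixel neighbourhoods is free of particles.
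\end{abstract}

\section{Statistical model}\label{sec:model}

A screen of $N\times N$ pixels carries particles on a flat background. At each pixel $v$ we observe
\begin{equation}\label{model}
Y_v=a+\theta_v+\varepsilon_v,\qquad \varepsilon_v\ \text{i.i.d.}\sim F,\quad \E\varepsilon_v=0,\quad \operatorname{Var}\varepsilon_v\le\sigma^2 .
\end{equation}
The level $a$, the deterministic picture $\theta\ge0$ and the law $F$ are unknown. The noise may be discrete, asymmetric or heavy-tailed. A \emph{particle} is a connected component of $\{v:\theta_v>0\}$ in the square lattice. A set of pixels is \emph{clean} if it meets no particle. We make three assumptions.
\begin{itemize}
\item[(A1)] For every $v$, either $\theta_v=0$ or $\theta_v\ge\delta$, where $0<\delta\le\sigma$.
\item[(A2)] Every particle has at least $m$ pixels.
\item[(A3)] Some $\varphi\times\varphi$ square is clean.
\end{itemize}
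The number and shapes of the particles are unrestricted. Their intensities may be unbounded and may change from pixel to pixel.

Let $G$ be the distribution function of a background value $\xi_v=a+\varepsilon_v$. We measure the error of an estimator by
\[
\operatorname{err}=|\widehat a-a|/\sigma+\|\widehat G-G\|_\infty .
\]
The minimax error $\cR_m$ is the infimum of all $x$ for which some estimator satisfies $P(\operatorname{err}>x)\le1/4$ whenever (\ref{model}) and (A1)--(A3) hold. Estimators may be randomized and may use $\sigma,\delta,\varphi$. An oracle who knows the clean square has error of order $1/\varphi$. Thus $\varphi\cR_m$ is the price for adaptation to its location.

The problem comes from \citet{LHS,LHS2}, who need $a$ to calibrate a percolation method for particle picking in cryo-electron microscopy. Their \emph{spatial scan estimator} is the smallest mean over all $\varphi\times\varphi$ squares. They state that it is consistent for two-colour pictures and bounded noise when $\varphi^2/\log N\to\infty$. They then ask whether the price is $\sqrt{\log N}$, and announce, with reference to a manuscript in preparation, that the scan estimator has the parametric rate. This fails already in their setting. Throughout, $c$ and $C$ denote positive constants that may change from line to line.

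\begin{proposition}\label{prop:scan}
Let $\varepsilon_v=\pm1$ with equal probabilities, and let the left half of the screen be clean. If $N/\varphi\to\infty$ and $\varphi^2\ge\log N$, then with probability tending to one the scan estimator is at most $a-c\varphi^{-1}\sqrt{\log(N/\varphi)}$.
\end{proposition}

\begin{proof}
A mean of $\varphi^2$ random signs is at most $-t$ with probability at least $ce^{-C\varphi^2t^2}$, for $0\le t\le1/2$. If $t$ is a small multiple of $\varphi^{-1}\sqrt{\log(N/\varphi)}$, this probability is at least $c\varphi/N$. There are at least $c(N/\varphi)^2$ disjoint clean squares.
\end{proof}

We show that the parametric rate is nevertheless attainable, and that the price is governed by the size of the smallest particle. Provided the clean square is large enough to be detectable, the price is
\begin{itemize}
\item of order $\sqrt{\log(N/\varphi)}$ for $m=1$ (Theorem \ref{thm:rate});
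\item of order $\sqrt{\min\{\sigma/\delta,\log(N/\varphi)\}}$ for every fixed $m\ge2$ (Theorem \ref{thm:rate});
\item arbitrarily close to $1$ for the level $a$, when the contrast and the noise law are fixed, $m$ is a large constant and $\varphi^2/\log N\to\infty$ (Theorem \ref{thm:eff}).
\end{itemize}
Theorem \ref{thm:crowd} replaces the clean square by a positive fraction of clean five-pixel neighbourhoods.

The logarithm disappears for the following reason. If few squares look as clean as the true one, choosing among them costs little. If many do, they contain far more observations than the oracle has. We spend this surplus on weights of large variance which nearly cancel, in expectation, every pixel that has a particle pixel beside it. For $m\ge2$ this includes all particle pixels.

The closest minimax results that we know are those of \citet{CDRV}, on the smallest of many means under one-sided contamination. They use Chebyshev polynomials and moment matching, in the tradition of \citet{LNS}, and Lemmas \ref{lem:filter} and \ref{lem:priors} follow that tradition. Their noise is Gaussian. The shape of the noise is also known in the work on mean-shift contamination by \citet{KG} and \citet{DIKL}. \citet{GR} and \citet{GLL} showed that dependence in a signal can identify an unknown noise law up to translation, for signals with finitely many values or light tails. None of these papers treats a hidden clean patch. Correcting only for plausible winners of a selection is an idea found in \citet{ZF}. Using the neighbours of a pixel but not the pixel itself is familiar from self-supervised denoising \citep{KBJ}.

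\section{Filtered scan estimators}\label{sec:est}

In all constructions and proofs we rescale so that $\sigma=1$. We write $Gf=\E f(\xi_v)$, and $\pt_x$ for the unit mass at $x$. Besides Bernstein's inequality we use one standard bound. Let $(W_i,Z_i)$, $i\le\nu$, be independent pairs with $|W_i|\le B$, and let
\[
S=\sup_{x\ge-\infty}\Big|\sum_i\big(W_i\one\{Z_i>x\}-\E W_i\one\{Z_i>x\}\big)\Big| .
\]
Then
\begin{equation}\label{emp}
\E S\le CB\sqrt\nu,\qquad P(S>CB\sqrt{\nu u})\le e^{-u}\quad(u\ge1).
\end{equation}
The first bound follows from symmetrization and Doob's inequality after ordering the $Z_i$. The second then follows from the bounded differences inequality.

\subsection{Screening of blocks}

Fix an integer $\tau\ge5$. Constants in this section depend only on $\tau$. Let $\ell\le\varphi/2$ be a multiple of $2\tau$. Cut the screen into $n$ \emph{blocks} of size $\ell\times\ell$, discarding incomplete ones. By (A3), at least one block is clean. Cut each block into $k=\ell^2/(2\tau^2)$ tiles of size $\tau\times2\tau$.

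In each tile, independently, choose a uniformly random pixel, called the \emph{probe}. One $\tau\times\tau$ half of the tile misses the probe. In that half fix a \emph{cross}, that is, a centre pixel with its four neighbours, and one further pixel, called the \emph{pilot}. The screening uses only the probes.

For a block $K$, let $\widehat G_K$ be the empirical law of its probe values. Its expectation $G_K$ is the law of $Y_v$ at a uniformly random $v\in K$. Given an integer $z$, define
\[
f_s(y)=\max\{-1/s,\min\{y-z,1/s\}\},\qquad
\cF_s=\{f_s\}\cup\{\one_{(x,\infty)}:x\in\mathbb R\}.
\]
These functions are nondecreasing, so the following quantities are nonnegative:
\[
\Delta_f(\theta)=\E f(\xi_v+\theta)-Gf,\qquad
\Delta_Kf=G_Kf-Gf=\frac1{|K|}\sum_{v\in K}\Delta_f(\theta_v),\qquad
e_s(K)=\sup_{f\in\cF_s}\Delta_Kf .
\]
If $|z-a|\le3$ and $s\le1/10$, then
\begin{gather}
\tfrac38\min\{\theta,1/s\}\le\Delta_{f_s}(\theta)\le2\min\{\theta,1/s\},\label{clip1}\\
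\E f_s(Y_v)^2\le20+2\min\{\theta_v,1/s\}^2,\qquad |z+Gf_s-a|\le10s.\label{clip2}
\end{gather}
For the lower bound in (\ref{clip1}), note that $|\xi_v-z|\le5\le1/(2s)$ with probability at least $3/4$. For (\ref{clip2}), use $\E(\xi_v-z)^2\le10$ and $(|y|-1/s)_+\le sy^2$.

The algorithm has a parameter $L\ge1$, and its target accuracy is
\[
r=\sqrt{L/k}.
\]
The constant $A\ge16$ is chosen in the proof of Lemma \ref{lem:screen}.

\medskip\noindent\textbf{Algorithm 1 (Screening).}
\begin{itemize}
\item Step 0. Let $z$ be the integer part of the smallest of the medians of the $\widehat G_K$. Let $\cK_{-1}$ consist of all blocks, and put $s_j=4^{-j}\sqrt{A(L+\log n)/k}$.
\item Step 1. For $j=0,1,\dots$, let $\cK_j$ consist of those $K\in\cK_{j-1}$ for which $\widehat G_Kf-\widehat G_{K'}f\le s_j/2$ for all $K'\in\cK_{j-1}$ and all $f\in\cF_{s_j}$.
\item Step 2. Stop at the first $j$ with $ks_j^2\le A(L+\log|\cK_j|)$. Return $\cK=\cK_j$, $M=|\cK|$ and $s=s_j$.
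\end{itemize}
If some $\cK_j$ is empty, or a denominator below vanishes, the estimate is defined arbitrarily.

\begin{lemma}\label{lem:screen}
Assume (A1), (A3) and, for a sufficiently large constant $C_1$,
\begin{equation}\label{big}
k\delta^2\ge C_1(L+\log n).
\end{equation}
With probability at least $1-Ce^{-L}$, we have $|z-a|\le3$, the family $\cK$ contains all clean blocks, $r^2\le s^2\le A(L+\log M)/k$, and every $K\in\cK$ satisfies
\[
e_s(K)\le s,\qquad \sup_{f\in\cF_s}|\widehat G_Kf-Gf|\le2s .
\]
\end{lemma}

\begin{proof}
By (\ref{emp}) and (\ref{big}), with probability at least $1-e^{-L}$ all blocks have $\|\widehat G_K-G_K\|_\infty\le1/10$. Since $G_K(a-2)\le G(a-2)\le1/4$, all medians then exceed $a-2$. The median of a clean block is at most $a+2$. Hence $|z-a|\le3$. By a union bound over seven integers, we may treat $z$ as fixed. Condition (\ref{big}) also gives $s_0\le1/10$.

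Call a block $K$ \emph{$j$-good} if
\[
|\widehat G_Kf-G_Kf|\le(s_j+\Delta_Kf)/16\quad\text{for all }f\in\cF_{s_j}.
\]
This fails with probability at most $C\exp(-c_1ks_j^2)$, for some $c_1\le1$. For the indicators, use (\ref{emp}). For $f=f_{s_j}$, use Bernstein's inequality with $|f|\le1/s_j$ and with $G_Kf^2\le20(s_j+\Delta_Kf)/s_j$, which follows from (\ref{clip1}) and (\ref{clip2}). Put $A=512/c_1$.

Let $\cA_{-1}$ consist of all blocks, and let $\cA_j=\{K:e_{s_j}(K)\le s_j\}$ for $j\ge0$. These families are deterministic and contain the clean blocks. They decrease in $j$, because $f_{s_{j+1}}-f_{s_j}$ is nondecreasing and so $e_{s_j}\le e_{s_{j+1}}$. Define the deterministic set
\[
\mathcal J=\{j\ge0:\ A(L+\log|\cA_{j-1}|)\le256\,ks_j^2\}.
\]
Let $\Omega$ be the event that, for every $j\in\mathcal J$, all blocks of $\cA_{j-1}$ are $j$-good. For $j\in\mathcal J$ we have $c_1ks_j^2/2\ge L+\log|\cA_{j-1}|\ge1$. Since the $s_j$ form a geometric sequence,
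\[
P(\Omega^c)\le Ce^{-L}\sum_{j\in\mathcal J}\exp(-c_1ks_j^2/2)\le Ce^{-L}.
\]

We show by induction that, on $\Omega$, every round $j$ which is executed satisfies
\begin{equation}\label{sandwich}
\cA_{j+1}\subseteq\cK_j\subseteq\cA_j .
\end{equation}
This is trivial for $j=-1$. Suppose it holds before round $j$. First, $j\in\mathcal J$. For $j\le1$ this follows from the definition of $s_0$. For $j\ge2$ it holds because $\cA_{j-1}\subseteq\cK_{j-2}$ and the algorithm did not stop at round $j-2$.

All blocks of $\cK_{j-1}\subseteq\cA_{j-1}$ are therefore $j$-good. In particular, each satisfies $\widehat G_{K'}f\ge Gf-s_j/16$. A block $K\in\cA_{j+1}$ lies in $\cK_{j-1}$ and has $\Delta_Kf\le s_j/4$. Thus $\widehat G_Kf\le Gf+21s_j/64$, and $K$ is retained. Conversely, compare a retained block $K$ with a clean one. This gives
\[
\tfrac{15}{16}\Delta_Kf-s_j/16\le s_j/2+s_j/16,
\]
so $\Delta_Kf\le s_j$. This proves (\ref{sandwich}).

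The two bounds on $K\in\cK$ follow from (\ref{sandwich}) and goodness. The upper bound on $s$ is the stopping rule. Finally, either $s=s_0$ or the algorithm did not stop at level $4s$. In both cases $ks^2\ge AL/16\ge L$.
\end{proof}

\subsection{Cancelling the remaining particles}

All we use about the characteristic function $\Phi$ of $G$ is that
\begin{equation}\label{band}
|\Phi(t)|\ge1-t^2/2\ge1/2\qquad(|t|\le1).
\end{equation}
We therefore need an approximation of $\one\{\theta=0\}$ on $[0,\infty)$ that uses only these frequencies. Write $\sinc x=(\sin x)/x$.

\begin{lemma}\label{lem:filter}
For integers $d,p\ge1$ there is a function $h(\theta)=\int_{-1}^1w(t)e^{it\theta}dt$ with
\[
h(0)=1,\qquad |h(\theta)|\le\min\{1,8p/(d\theta)\}^p\quad(\theta>0),\qquad 2|w|\le e^{4dp}.
\]
\end{lemma}

\begin{proof}
Let $D=d+2$, and let $T_l$ be the Chebyshev polynomials. Put
\[
U(\theta)=\sum_{|l|\le d}\frac{d+1-|l|}{(d+1)^2}\,T_{|l|}\Big(1-\frac\theta{4D}\Big),\qquad h_1(\theta)=U(\theta)\sinc^D(\theta/D).
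\]
For $\theta=8D\sin^2u$, Fej\'er's identity gives
\[
0\le U(\theta)=\frac{\sin^2((d+1)u)}{(d+1)^2\sin^2u}\le\min\{1,8/(d\theta)\}.
\]
The coefficients defining $U$ are positive and sum to one, and $|T_l(x)|\le(2|x|)^l$ for $|x|\ge1$. For $\theta\ge8D$ we thus get $|U(\theta)|\le(\theta/2D)^d$ and
$|h_1(\theta)|\le2^{-d}(D/\theta)^2\le\min\{1,8/(d\theta)\}$.
In the same way, $|h_1(\theta)|\le3^d\min\{1,(D/\theta)^2\}$ on the whole real line.

Take $h(\theta)=h_1(\theta/p)^p$. It is entire of exponential type at most $1$, and $\|h\|_1\le4pD3^{dp}\le e^{4dp}$. The Paley--Wiener theorem gives the integral representation, with $|w|\le\|h\|_1/(2\pi)$.
\end{proof}

Let $A_1\ge400$ be a sufficiently large constant.

\medskip\noindent\textbf{Algorithm 2 (Filtered scan estimator).}
\begin{itemize}
\item Step 1. Run Algorithm 1. If $\log M\le A_1L$, take any $K\in\cK$, return $\widehat G=\widehat G_K$ and $\widehat a=z+\widehat G_Kf_s$, and stop.
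\item Step 2. Put $d=\lfloor(\log M)/200\rfloor$ and keep the first $Q=\lceil e^{70d}\rceil$ blocks of $\cK$. Take $w$ from Lemma \ref{lem:filter} with $p=2$.
\item Step 3. Draw one pilot uniformly from each of these blocks. Let $\widehat\Phi$ be the empirical characteristic function of their values. Put $J(t)=1/\widehat\Phi(t)$ if $|\widehat\Phi(t)|\ge1/4$, and $J(t)=0$ otherwise.
\item Step 4. For each of the $Qk$ cross centres $v$ in these blocks, put
\[
W_v=\operatorname{Re}\prod_{u\sim v}2w(t_u)J(t_u)e^{it_uY_u},
\]
where $u$ runs over the four neighbours of $v$ and the $t_u$ are independent and uniform on $[-1,1]$.
\item Step 5. With $\widehat Gf=\sum_vW_vf(Y_v)/\sum_vW_v$, return $\widehat G(x)=1-\widehat G\one_{(x,\infty)}$ and $\widehat a=z+\widehat Gf_r$.
\end{itemize}

The pilots are contaminated, so $\widehat\Phi$ is a biased estimate of $\Phi$, and Step 4 multiplies it by the exponentially large function $w$. The next proof shows that this bias is harmless because the contamination is one-sided.

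\begin{lemma}\label{lem:weights}
Assume (A1)--(A3) with $m\ge2$, condition (\ref{big}), and $L\ge1/\delta$. Condition on positions and values of the probes for which the conclusions of Lemma \ref{lem:screen} hold and $\log M>A_1L$. Then, with probability at least $1-Ce^{-L}$,
\[
\sup_{f\in\cF_r}|\widehat Gf-Gf|\le C\,r\,\frac{L}{\log M}.
\]
\end{lemma}

\begin{proof}
The noise away from the probes is still i.i.d.\ with law $F$. We have $d\ge A_1L/400\ge L$ and $s^2\le Cd/k$.

\emph{Contamination.} By (\ref{clip1}), each $K\in\cK$ satisfies $\sum_{v\in K}\min\{\theta_v,1/s\}\le Cks$. So $K$ has at most $Cks_0/\delta\le k/1000$ particle pixels, if $C_1$ is large. Since $s\ge r$, we also get, for all $f\in\cF_r$,
\begin{equation}\label{mass}
\sum_{v\in K}\min\{\theta_v,1/r\}\le Cks^2/r,\qquad \sum_{v\in K}\Delta_f(\theta_v)\le Cks^2/r .
\end{equation}

\emph{Mean of the weights.} Let $\pi$ be the law of $\theta$ at a uniformly chosen pilot of the $Q$ blocks, and let $\Psi$ be its characteristic function. Then $\E\widehat\Phi=\Phi\Psi$ and $\pi(\{0\})\ge0.999$. The signed measure
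\[
\rho=\sum_{j\ge0}(\pt_0-\pi)^{*j}
\]
has Fourier transform $1/\Psi$. It is carried by $[0,\infty)$, and $\rho-\pt_0$ has total variation at most $0.003$.

On $[-1,1]$ we have $|\Phi\Psi|\ge0.49$, and hence $|J-1/(\Phi\Psi)|\le C|\widehat\Phi-\Phi\Psi|$. The integral $\int_{-1}^1|\widehat\Phi-\Phi\Psi|$ has mean at most $2/\sqrt Q$. By bounded differences, it is at most $C\sqrt{L/Q}$ with probability at least $1-e^{-L}$. Condition on pilots for which this holds.

The factor of $W_v$ that belongs to $u$ has mean $H(\theta_u)$, where
\[
H(\theta)=\int_{-1}^1w(t)J(t)\Phi(t)e^{it\theta}dt=\int_{[0,\infty)}h(\theta+x)\,\rho(dx)+O\big(e^{8d}\sqrt{L/Q}\big)
\]
uniformly in $\theta$. The remainder is at most $C/d^2$. By Lemma \ref{lem:filter} and $1/\delta\le L$, for large $A_1$,
\[
|H(0)-1|\le0.01,\qquad |H(\theta)|\le\eta:=C(L/d)^2\le1\quad(\theta\ge\delta).
\]
Now $\E W_v=\operatorname{Re}\prod_{u\sim v}H(\theta_u)$. It is at least $0.9$ on a clean cross and always at most $2$ in absolute value. Its average over the centres is therefore at least $3/4$. If $\theta_v>0$, then by (A2) some neighbour has $\theta_u\ge\delta$, so $|\E W_v|\le2\eta$.

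\emph{Bias.} The weight $W_v$ is independent of $Y_v$, and $\Delta_f(0)=0$. By (\ref{mass}),
\[
\Big|\frac1{Qk}\sum_v\E\,W_v\big(f(Y_v)-Gf\big)\Big|
\le\frac{2\eta}{Qk}\sum_v\Delta_f(\theta_v)\le\frac{C\eta s^2}{r}\le\frac{CrL}{d}.
\]

\emph{Fluctuations.} The pairs $(W_v,Y_v)$ are independent, and $|W_v|\le256e^{32d}$. By (\ref{clip2}) and (\ref{mass}), the average of $\E f_r(Y_v)^2$ over the centres is at most $Cs^2/r^2\le Cd$. Apply (\ref{emp}) to the indicators and to the constant function $1$, and Bernstein's inequality to $f_r$. With probability at least $1-Ce^{-L}$, all the averages $(Qk)^{-1}\sum_vW_vf(Y_v)$ are within
\[
Ce^{32d}\Big(\sqrt{\frac{dL}{Qk}}+\frac{L}{rQk}\Big)\le\frac{Cr}{d}
\]
of their means. In particular, $\sum_vW_v\ge Qk/2$. Since $|Gf|\le4$ on $\cF_r$, the lemma follows.
\end{proof}

\subsection{Computational complexity}

\begin{proposition}\label{prop:time}
Algorithm 2 takes $O(N^2\log N)$ operations, if arithmetic, elementary functions and random draws have unit cost.
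\end{proposition}

\begin{proof}
Sort all probe values once. There are $O(1+\log\log N)$ rounds of screening. In each round, one pass through the sorted list computes the upper envelope of the functions $\widehat G_K$. It suffices to compare each $\widehat G_K$ with this envelope just before its own jumps. A round therefore costs $O(N^2)$.

Step 4 evaluates $\widehat\Phi$ at $4Qk$ points, at a cost of $O(Q^2k)=O(Mk)=O(N^2)$. The function $w$ is a linear combination of derivatives of a B-spline of order $O(d)$. Its polynomial pieces can be tabulated in time polynomial in $d=O(\log N)$, and each evaluation then costs $O(d)$.
\end{proof}

The constants in this construction are very large. We make no claim about its performance on images of ordinary size.

\section{Minimax rates for noise of finite variance}\label{sec:rate}

\begin{theorem}\label{thm:rate}
There is an absolute constant $C_0$ with the following property. Let $0<\delta\le\sigma$, $m\le\varphi\le N/16$ and
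\begin{equation}\label{detect}
\varphi^2\delta^2/\sigma^2\ge C_0\log(N/\varphi).
\end{equation}

\noindent 1. If $m=1$, then
\[
\cR_1\asymp\frac1\varphi\sqrt{\log\frac N\varphi}\,.
\]

\noindent 2. If $m\ge2$, then
\[
\cR_m\asymp\frac1\varphi\sqrt{\min\Big\{\frac\sigma\delta,\ \log\frac N\varphi\Big\}}\,.
\]
The upper bounds hold with absolute constants and are attained by Algorithm 2. The constants in the lower bounds depend only on $m$. The lower bounds hold for $a$ and for $G$ separately, and the one in statement 2 holds for a single known symmetric noise density.
\end{theorem}

\begin{remark}
At fixed contrast, statement 2 gives the rate $1/\varphi$ uniformly over all centred noise laws with variance at most $\sigma^2$. This is the kind of adaptivity sought by \citet{LHS}. The lower bound in statement 2 uses varying intensities and unbounded noise. For two-colour pictures or bounded noise, the dependence on $\sigma/\delta$ may be milder.
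\end{remark}

\begin{proof}
\emph{Part I. Upper bounds.} Take $\tau=5$ and $\ell=10\lfloor\varphi/20\rfloor$. Then $k\ge\varphi^2/800$ and $\log n\le3\log(N/\varphi)$. Let $u$ be a large constant. Put $L=u+\log n$ if $m=1$, and $L=u+\min\{1/\delta,\log n\}$ if $m\ge2$. For large $C_0$, (\ref{detect}) implies (\ref{big}). We work on the event of Lemma \ref{lem:screen}.

If $\log M\le A_1L$, then $s\le Cr$, and Lemma \ref{lem:screen} with (\ref{clip2}) gives $\operatorname{err}\le14s\le Cr$. Otherwise $\log n>L$, which forces $m\ge2$ and $L\ge1/\delta$. Then Lemma \ref{lem:weights} with (\ref{clip2}) gives $\operatorname{err}\le Cr$. The total probability of failure is at most $Ce^{-u}\le1/4$, and $r=\sqrt{L/k}$ has the required order.

\medskip
\emph{Part II. Lower bound for $m\ge2$.} Constants may now depend on $m$. Let $g$ be the probability density proportional to $\sinc^4(y-1)+\sinc^4(y+1)$, dilated to have variance $1/2$. It is entire. It satisfies $g(y)\ge c(1+|y|)^{-4}$ for real $y$, and $|g(\zeta)|\le Ce^{C|\operatorname{Im}\zeta|}(1+|\zeta|)^{-4}$ for complex $\zeta$.

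A \emph{cell} is an $m\times m$ square of pixels. The likelihood ratio of a cell of constant intensity $\zeta$ against intensity $0$ is $\Lambda_y(\zeta)=\prod_vg(y_v-\zeta)/g(y_v)$. The bounds on $g$ give $|\Lambda_y(\zeta)|\le Ce^{\lambda|\zeta|}$ for some $\lambda\ge1$, uniformly in the data $y$. Since $\Lambda_y(0)=1$, the maximum principle gives
\begin{equation}\label{lik}
|\Lambda_y(\zeta)-1|\le C|\zeta|e^{\lambda|\zeta|}\qquad(\zeta\in\mathbb C).
\end{equation}
The following lemma shows that sparse particles can imitate a shift of the background with exponential accuracy.

\begin{lemma}\label{lem:priors}
Let $d\ge1$ be an integer, let $\Gamma=\exp(C_2(1+\sqrt{\delta d}))$ with $C_2$ large, and let $0<s\le\delta/(2\Gamma)$. Put $a_0=0$ and $a_1=s$. There are probability measures $\pi_i$ on $\{a_i\}\cup[s+\delta,\infty)$, $i=0,1$, with $\pi_i(\{a_i\})\ge1-\Gamma s/\delta$, such that $L_i(y)=\int\Lambda_y\,d\pi_i$ satisfy, for all $y$,
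\[
|L_i(y)-1|\le\Gamma s,\qquad |L_1(y)-L_0(y)|\le\Gamma s\,2^{-d}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:priors}]
Put $\beta=1/(40\lambda d)$, $\nu=\lfloor\sqrt{\delta/\beta}\rfloor$ and $D=20(\nu+1)$. Define the even entire functions
\[
E(\zeta)=\sinc^{2\nu+2}(\zeta/D)\prod_{j=1}^\nu\Big(1-\frac{\zeta^2}{j^2}\Big),\qquad
H(\zeta)=\frac{\Lambda_y(s+\beta\zeta^2)-1}{s+\beta\zeta^2}.
\]
We have $|\sinc\zeta|\le e^{|\operatorname{Im}\zeta|}\min\{1,1/|\zeta|\}$ and $|1-\zeta^2/j^2|\le(\nu+|\zeta|)^2/j^2$. Also $(\nu+|\zeta|)\min\{1,D/|\zeta|\}\le2D$ and $(2D)^\nu/\nu!\le C^{\nu+1}$. Together with (\ref{lik}), these give
\begin{equation}\label{EH}
|E(\zeta)|\le\frac{C^{\nu+1}e^{|\operatorname{Im}\zeta|/10}}{1+|\zeta|^2},\qquad |H(\zeta)|\le Ce^{|\zeta|^2/(40d)} .
\end{equation}
Consider
\[
I=\frac1{2\pi i}\oint_{|\zeta|=2d}\frac{E(\zeta)H(\zeta)}{\zeta\prod_{j=1}^d(1-\zeta^2/j^2)}\,d\zeta .
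\]
On the contour, each factor of the product has modulus at least $3$. Hence $|I|\le C^{\nu+1}(e^{3/10}/3)^d\le C^{\nu+1}2^{-d}$. Since $E$ vanishes at $\pm1,\dots,\pm\nu$, the residue theorem gives
\[
I=H(0)+2\sum_{\nu<j\le d}(-1)^jb_jE(j)H(j),\qquad b_j=\frac{(d!)^2}{(d-j)!\,(d+j)!}\le e^{-j^2/(2d)} .
\]
For $\nu<j\le d$, put $x_j=s+\beta j^2\ge s+\delta$ and $\alpha_j=2s(-1)^jb_jE(j)/x_j$. These numbers do not depend on $y$, and
\begin{equation}\label{ident}
sI=\Lambda_y(s)-1+\sum_j\alpha_j(\Lambda_y(x_j)-1).
\end{equation}
By (\ref{EH}) and the bound on $b_j$,
\[
\sum_j|\alpha_j|\le C^{\nu+1}s/\delta\le\tfrac12,\qquad \sum_j|\alpha_j|\,|\Lambda_y(x_j)-1|\le C^{\nu+1}s .
\]
With $Z=1+\sum_j\alpha_j^+$, define the probability measures
\[
\pi_1=\frac1Z\Big(\pt_s+\sum_j\alpha_j^+\pt_{x_j}\Big),\qquad
\pi_0=\frac1Z\Big(\big(1+\sum_j\alpha_j\big)\pt_0+\sum_j\alpha_j^-\pt_{x_j}\Big).
\]
By (\ref{ident}), $L_1-L_0=sI/Z$. Since $\nu\le C\sqrt{\delta d}$, all the assertions follow.
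\end{proof}

Take $d=\lfloor\min\{1/\delta,\log(N/\varphi)\}\rfloor\ge1$, so that $\Gamma\le C$. Take $s=c_2\sqrt d/\varphi$ with $c_2$ small. By (\ref{detect}), $s\le c_2\delta$, so the lemma applies.

Lay out a grid of squares whose side is a multiple of $m$ in $[\varphi,2\varphi]$. It has at least $(N/4\varphi)^2\ge N/\varphi\ge2^d$ complete squares. Select $2^d$ of them, cut them into cells, and give the rest of the screen intensity $2$. Under hypothesis $i$, the background level is $a_i$ and the noise has density $g$. The intensities of the cells are drawn independently from $\pi_i$. Then one selected square, chosen uniformly, is reset to $a_i$. Every resulting picture satisfies (A1)--(A3).

Let $P_i$ be the law of the data, and let $P_i^\circ$ be their law without the reset. By (\ref{lik}) and the lemma, a reset cell has $\chi^2$-divergence at most $Cs^2$ from an ordinary cell. Under $P_i^\circ$, the likelihood ratios for resetting different squares are independent and have mean one. Therefore
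\begin{equation}\label{hide}
\chi^2(P_i,P_i^\circ)\le2^{-d}\big(e^{C\varphi^2s^2}-1\big)=2^{-d}\big(e^{Cc_2^2d}-1\big)\le Cc_2^2 .
\end{equation}
There are at most $4\varphi^22^d$ cells, so the lemma also gives
\[
\chi^2(P_1^\circ,P_0^\circ)\le\exp\big(C\varphi^22^ds^24^{-d}\big)-1\le Cc_2^2 .
\]
For small $c_2$, the total variation distance between $P_0$ and $P_1$ is thus at most $1/4$. Every test between them errs with probability at least $3/8$ under one hypothesis. The two values of $a$ differ by $s$, and the two functions $G$ differ by at least $cs$. This proves the lower bound.

\medskip
\emph{Part III. Lower bound for $m=1$.} Here a picture can imitate the noise exactly, as in the binary example of \citet{GSW}. Put $d=\lfloor\log(N/\varphi)\rfloor$ and $s=c_2\sqrt d/\varphi$.

Under hypothesis $0$, let $a=0$, let the noise have density $g$, and let the $\theta_v$ be independent Bernoulli variables with mean $s$. Then reset to zero one of $2^d$ disjoint $\varphi\times\varphi$ squares, chosen uniformly. Under hypothesis $1$, let $a=s$ and $\theta=0$. Let the noise be the sum of a variable with density $g$ and an independent centred Bernoulli variable with parameter $s$. Its variance is at most $3/4$.

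The law under hypothesis $1$ is exactly $P_0^\circ$. By (\ref{lik}) with $\zeta=1$, the bound (\ref{hide}) holds for $i=0$. Again $a$ and $G$ differ by at least $cs$ between the hypotheses, and we conclude as in Part II.
\end{proof}

\begin{remark}
Condition (\ref{detect}) cannot be dropped. Suppose $\varphi^2\delta^2/\sigma^2\le c\log(N/\varphi)$. Compare an empty screen at level $\delta$ with the same screen in which one random square is lowered to $0$. The computation (\ref{hide}) shows that these cannot be told apart reliably, so $\cR_m\ge\delta/(2\sigma)$.
\end{remark}

\section{Efficiency for large particles}\label{sec:eff}

If $F$ has variance $\sigma_F^2$, the error of the oracle's mean, multiplied by $\varphi$, converges in law to $\sigma_FZ$ with $Z$ standard normal. For large particles this limit can be approached as closely as we wish. The particles need not be thick, and may consist of filaments one pixel wide.

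\begin{theorem}\label{thm:eff}
Fix $0<\delta\le\sigma$ and $\gamma\in(0,1)$. There are an integer $m=m(\gamma,\delta/\sigma)$ and an estimator $\widehat a$, not depending on $F$, with the following property. Let $N\to\infty$ and $\varphi^2/\log N\to\infty$. For every fixed $F$ as in (\ref{model}) and every $x>0$,
\[
\limsup_{N\to\infty}\ \sup_{a,\theta}\,P\big(\varphi|\widehat a-a|>(1+\gamma)x+\gamma\sigma\big)\le P(\sigma_F|Z|>x)+\gamma,
\]
where the supremum is over all levels $a$ and all pictures satisfying (A1)--(A3).
\end{theorem}

\begin{proof}
\emph{Part I. Choice of parameters.} Choose $\tau\ge5$ with $(1-1/\tau)^2(1-1/(2\tau^2))>(1+\gamma)^{-2}$, and put $\ell=2\tau\lfloor\varphi/(2\tau^2)\rfloor$. Then $\ell\sim\varphi/\tau$, and there are at least $(\tau-1)^2$ clean blocks. Fix $L\ge1/\delta$ so large that the exceptional probabilities in Lemmas \ref{lem:screen} and \ref{lem:weights} add up to at most $\gamma/2$. Condition (\ref{big}) holds for large $N$, and $r\varphi$ tends to a positive constant.

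Run Algorithm 1 and condition on probes for which the conclusions of Lemma \ref{lem:screen} hold. As $F$ is fixed,
\begin{equation}\label{trunc}
|z+Gf_r-a|\le r\,\E\big[(\xi_v-z)^2;\ |\xi_v-z|>1/r\big]=o(1/\varphi).
\end{equation}
Choose a constant $M_0>e^{A_1L}$ such that the bound in Lemma \ref{lem:weights} is at most $\gamma/(2\varphi)$ whenever $M>M_0$. If $M>M_0$, we use Algorithm 2. Outside its exceptional event, $\varphi|\widehat a-a|\le\gamma/2+o(1)$.

\medskip
\emph{Part II. Weights for $M\le M_0$.} Let $R$ be a large integer, and put $m=(2R+1)^2+1$. From now on, constants may depend on $\gamma$ and $\delta$, but not on $R$ or $F$. Limits are taken as $N\to\infty$ with $R$ fixed, and $|\cdot|$ denotes the sup-norm on pixels.

We have $s\le Cr$. The derivation of (\ref{mass}) used only Lemma \ref{lem:screen} and (\ref{clip1}), so
\begin{equation}\label{few}
\sum_{K\in\cK}\sum_{v\in K}\min\{\theta_v,1/r\}\le C\varphi .
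\end{equation}
Let $V$ consist of the non-probe pixels $v$ of the retained blocks whose window $\{u:|u-v|\le R\}$ lies inside their block. All clean blocks are retained, so $\varphi^2/(1+\gamma)^2\le|V|\le C\varphi^2$ for large $N$. By (\ref{few}), only $O(R^2\varphi)=o(\varphi^2)$ of these windows meet a particle.

Put $\psi=f_{1/10}$ and $\widehat\mu=\widehat G_K\psi$, for the first block $K\in\cK$. Lemma \ref{lem:screen} gives $|\widehat\mu-G\psi|\le40s\to0$. We use the harmonic weights with which \citet{ACHZ} detect a planar path from a known starting point:
\[
T_v=\frac1{\log R}\sum_{\substack{0<|u-v|\le R\\ u\text{ not a probe}}}\frac{\psi(Y_u)-\widehat\mu}{|u-v|}.
\]
Then $\operatorname{Var}T_v\le C/\log R$, and $\E T_v=o(1)$ if the window is clean.

If $\theta_v>0$, the particle of $v$ leaves the window. It therefore contains a self-avoiding path $v,u_1,\dots,u_R$, and $|u_j-v|\le j$. Five consecutive pixels of this path meet at most four tiles, so one of them is not a probe. By (\ref{clip1}), for large $R$ and $N$,
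\[
\E T_v\ge\frac{3\delta}{8\log R}\sum_{j\le R/5}\frac1{5j}-o(1)\ge\frac\delta{20}.
\]
Let $W_v$ equal $1$ for $T_v\le\delta/60$, equal $0$ for $T_v\ge\delta/30$, and be linear in $T_v$ in between. By Chebyshev's inequality,
\begin{equation}\label{mask}
\E(1-W_v)\le\frac{C}{\log R}\ \text{ for clean windows},\qquad \E W_v\le\frac{C}{\log R}\ \text{ if }\theta_v>0 .
\end{equation}
Define $\widehat a=z+\sum_VW_vf_r(Y_v)/\sum_VW_v$.

\medskip
\emph{Part III. Comparison with a clean sample.} Put $X_v=f_r(\xi_v)-Gf_r$. Then $\E X_v^2\le1$, and
\[
\sum_VW_v\big(f_r(Y_v)-Gf_r\big)=\sum_VX_v+\sum_V(W_v-1)X_v+\sum_VW_v\big(f_r(Y_v)-f_r(\xi_v)\big).
\]
The last sum is nonnegative. By (\ref{few}) and (\ref{mask}), its mean is at most $C\varphi/\log R$.

For the middle sum, recall that $W_v$ does not depend on $\varepsilon_v$. By (\ref{mask}), the diagonal terms of its second moment add up to at most $C\varphi^2/\log R+o(\varphi^2)$. For $u\ne v$, let $W_v^u$ be the average of $W_v$ over $\varepsilon_u$. As $X_u$ and $X_v$ are centred,
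\[
\E\,(W_v-1)(W_u-1)X_uX_v=\E\,(W_v-W_v^u)(W_u-W_u^v)X_uX_v .
\]
The difference $W_v-W_v^u$ vanishes for $|u-v|>R$. Otherwise its absolute value is at most $C/(|u-v|\log R)$. The off-diagonal terms therefore add up to at most $C\varphi^2/\log R$.

Finally, $\E(1-\sum_VW_v/|V|)\le C/\log R+o(1)$. We can thus fix $R$, independently of $F$, so that for large $N$
\[
P\Big(\varphi\Big|\widehat a-z-Gf_r-\frac1{|V|}\sum_VX_v\Big|>\frac\gamma2\Big)\le\frac\gamma2 .
\]
Since $\E(X_v-\varepsilon_v)^2\to0$, the sum $|V|^{-1/2}\sum_VX_v$ converges in law to $\sigma_FZ$, uniformly in the picture and the probes. Together with (\ref{trunc}) and $\varphi\le(1+\gamma)|V|^{1/2}$, this proves the theorem.
\end{proof}

\section{Application to crowded images}\label{sec:crowd}

A crowded micrograph may have no large clean square at all. The function of Lemma \ref{lem:filter} still recovers the noise. Replace (A3) by the following assumption, in which $0<\kappa\le1/2$ is known.
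\begin{itemize}
\item[(A3$'$)] At least $\kappa N^2$ of the $(N-2)^2$ crosses of the screen are clean.
\end{itemize}
The particles may now cover almost the whole screen, and each may be too small to detect.

\begin{theorem}\label{thm:crowd}
Assume (\ref{model}), (A1), (A2) with $m=2$, and (A3$'$). Let $\cR'$ be the minimax error over this class.

\noindent 1. If $(\delta/\sigma)\log N\ge C\log^2(\sigma/(\kappa\delta))$, then
\[
\exp\big(-C\sqrt{(\delta/\sigma)\log N}\big)\le\cR'\le\exp\big(-c\sqrt{(\delta/\sigma)\log N}\big),
\]
where all constants are absolute.

\noindent 2. Suppose also that $\theta$ takes at most $q$ positive values, with $q$ known and the values unknown. Then there is an estimator with $\E\|\widehat G-G\|_\infty\le C(q,\kappa,\delta/\sigma)/N$.
\end{theorem}

\begin{remark}
The case $q=1$ is the two-colour model of \citet{LHS}. Statement 2 gives it the same rate as an empty screen. The estimators in this section minimize a distance, and we claim no bound on their running time.
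\end{remark}

\begin{proof}
\emph{Part I. A stability inequality.} Call $(G',\Pi')$ a \emph{candidate} if $G'$ has variance at most $1$ and $\Pi'$ is a probability measure on $(\{0\}\cup[\delta,\infty))^5$ with
\[
\Pi'(\{0\})\ge\kappa,\qquad \Pi'(x_0>0,\ x_1=\dots=x_4=0)=0 .
\]
Coordinate $0$ stands for the centre of a cross. Put $P'=\Pi'*G'^{\otimes5}$. The true $G$, together with the empirical law $\Pi$ of $\theta$ on all crosses, is a candidate. Its law $P$ is the expectation of the empirical law $\widehat P$ of $Y$ on all crosses.

For a signed measure $\mu$ on $\mathbb R^5$ and $t\cdot y=\sum_{j=1}^4t_jy_j$, put
\[
\|\mu\|_*=\sup_{x\ge-\infty}\int_{[-1,1]^4}\Big|\int\one\{y_0>x\}e^{it\cdot y}d\mu\Big|\,dt+\sum_{j=1}^4\int_{-1}^1\Big|\int e^{iuy_j}d\mu\Big|\,du .
\]
The crosses split into nine families, each consisting of disjoint crosses. Hence (\ref{emp}) gives $\E\|\widehat P-P\|_*\le C/N$. Our estimator is a candidate that minimizes $\|\widehat P-P'\|_*$ up to $1/N$, with $\widehat G=G'$ and $\widehat a$ its mean. A universally measurable choice exists by the Jankov--von Neumann theorem. It satisfies $\E\|P-P'\|_*\le C/N$.

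Suppose $\Pi$ and $\Pi'$ are carried by $T^5$ and $T'^5$. Let $h(\theta)=\int_{-1}^1w(t)e^{it\theta}dt$ satisfy $h(0)=1$, $|w|\le B$, and $|h|\le\eta\le1$ on $(T+T')\setminus\{0\}$. We claim that
\begin{equation}\label{stab}
\|G-G'\|_\infty\le C\kappa^{-5}\big(\eta+B^4\|P-P'\|_*\big).
\end{equation}
We cancel the two noise laws by cross-multiplication, as \citet{GR} and \citet{GLL} do. Fix $f=\one_{(x,\infty)}$, allowing $f=1$, and put
\[
U(t)=\int f(y_0)e^{it\cdot y}dP,\qquad V(t)=\prod_{j=1}^4\int e^{it_jy_j}dP .
\]
Let $\lambda_f$ be the projection of the measure $\E f(x_0+\xi_v)\,\Pi(dx)$ to the last four coordinates. Let $\pi$ be the product of the last four marginals of $\Pi$. Primes denote the same objects for the other candidate. With $\mu=\lambda_f*\pi'-\lambda'_f*\pi$,
\[
U(t)V'(t)-U'(t)V(t)=\prod_{j=1}^4\Phi(t_j)\Phi'(t_j)\int e^{it\cdot x}\mu(dx).
\]
The left side has modulus at most $|U-U'|+|V-V'|$. By (\ref{band}), it follows that $|\int h^{\otimes4}d\mu|\le CB^4\|P-P'\|_*$. Since $\mu$ has total variation at most $2$,
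\[
|\mu(\{0\})|\le2\eta+CB^4\|P-P'\|_* .
\]
All these measures live on the nonnegative orthant, and four clean neighbours force a clean centre. Therefore $\mu(\{0\})=\omega\,Gf-\omega'\,G'f$, where $\omega=\Pi(\{0\})\pi'(\{0\})\ge\kappa^5$ and $\omega'=\Pi'(\{0\})\pi(\{0\})$. The choice $f=1$ bounds $|\omega-\omega'|$, and (\ref{stab}) follows.

\medskip
\emph{Part II. Upper bounds.} For statement 1, use Lemma \ref{lem:filter} with $p=\lfloor c\sqrt{\delta\log N}\rfloor$ and $d=\lceil8ep/\delta\rceil$. Then $\eta\le e^{-p}$, and $B^4\le e^{16dp}\le\sqrt N$ if $c$ is small. Hence
\[
\E\|\widehat G-G\|_\infty\le C\kappa^{-5}(e^{-p}+N^{-1/2}).
\]
If $\|\widehat G-G\|_\infty\le\epsilon\le1/4$, Chebyshev's inequality first gives $|\widehat a-a|\le4$. It then gives $|\widehat a-a|\le\int|\widehat G-G|\le C\sqrt\epsilon$, on splitting the integral at distance $4+\epsilon^{-1/2}$ from $a$. Markov's inequality and the assumed lower bound on $\delta\log N$ finish the proof.

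For statement 2, restrict the candidates to those carried by $T'^5$ for some $T'$ with $|T'|\le q+1$. Then $S=(T+T')\setminus\{0\}$ has at most $(q+1)^2$ points, all at least $\delta$. Take
\[
h(\theta)=\sinc(\theta/2)\prod_{x\in S}\frac{\sin(t_x(x-\theta))}{\sin(t_xx)},\qquad t_x=\min\Big\{\frac1{2(q+1)^2},\frac1x\Big\}.
\]
Its frequencies lie in $[-1,1]$, and it vanishes on $S$. Since $\delta/(2(q+1)^2)\le t_xx\le1$, we have $B\le C(q,\delta)$. So (\ref{stab}) applies with $\eta=0$.

\medskip
\emph{Part III. Lower bound.} Use Lemma \ref{lem:priors} with $m=2$, $d=\lceil\log_2N\rceil$ and $s=c_3\delta/\Gamma$, where $c_3$ is small. Cover the screen with cells, giving intensity $2$ to the last row and column if $N$ is odd. Under hypothesis $i$, the level is $a_i$ and the cell intensities are drawn independently from $\pi_i$.

The $\chi^2$-divergence between the two laws is at most $\exp(CN^2\Gamma^2s^24^{-d})-1\le Cc_3^2$. By Markov's inequality, with probability at least $0.95$ there are at most $20c_3N^2+2N$ particle pixels. Each lies in at most five crosses, so (A3$'$) then holds. Condition both priors on this event. The total variation distance between the two laws remains below $1/4$. Thus
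\[
\cR'\ge s/2\ge c\delta\exp(-C\sqrt{\delta\log N}).
\]
The assumption of statement 1 absorbs the factor $c\delta$ into the exponential.
\end{proof}

\end{document}
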